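# The fastest convergence of Ziv-Lempel entropy estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the Ziv-Lempel (LZ78) entropy estimate $h_N$ can tend to zero with the sample length $N$. For stationary ergodic sources we show that the rate $\log N/\sqrt N$ occurs if and only if the source is periodic. Nevertheless, an aperiodic source can reach $h_N=N^{-1/2+o(1)}$. More generally, suppose the block entropy obtained by word counting grows like $D\log n$, with $D\ge1$. Then $h_N\ge N^{-1/(D+1)-o(1)}$, and for every such $D$ we construct a binary stationary ergodic source that attains this exponent, wherever the parsing starts. Sequences with uniformly regular recurrence have the exponent $1/(D+2)$ instead. The leading order of the block entropy therefore determines the best possible exponent, but not the actual one.

## 1. Introduction

The entropy of a symbol sequence $x=x_1x_2\ldots$ over a finite alphabet is usually estimated by counting words or by compressing the sequence. Word counting aims at the block entropy of a stationary source,
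$$H_n=-\sum_{|w|=n}P(w)\log P(w),$$
where logarithms are to base two. Compression gives $h_N=l_N/N$, where $l_N$ is the code length of the first $N$ symbols. For an ergodic source and the schemes of Lempel and Ziv [1,2], both $H_n/n$ and $h_N$ tend to the entropy rate. It is much less clear how the two speeds of convergence are related when correlations have long range.

The classical test cases lie between periodicity and chaos, where $H_n\sim D\log n$ [3]. The rabbit sequence of the critical circle map and the Feigenbaum sequence of the logistic map both have $D=1$. Schürmann [4] showed that the 1976 scheme gives $h_N\propto(\log N)^2/N$ for these two sequences. For the 1978 scheme, called ZL coding below, he conjectured the order $\log N/\sqrt N$.

This is the order obtained for a constant sequence, so the conjecture raises two general questions. Can any aperiodic source be compressed that fast? And what is the fastest convergence compatible with a given logarithmic growth of the block entropy?

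We answer both. The exact order $\log N/\sqrt N$ characterizes periodicity among stationary ergodic sources (Theorem 4), in analogy with the Morse-Hedlund theorem [5]. If the block entropy obtained by word counting grows like $D\log n$, then $h_N\ge N^{-1/(D+1)-o(1)}$ (Theorem 1). Our main result is that stationary ergodic sources attain this bound for every $D\ge1$ (Theorem 3). In particular, no gap in the exponent separates periodic from aperiodic sources.

For comparison, a short argument gives the slower order $N^{-1/(D+2)}\log N$ for regular sequences (Theorem 2). These include the two examples of [4].

## 2. Ziv-Lempel coding

ZL coding cuts a word $u$ from left to right into *phrases*, always taking the shortest word that is not yet a phrase. For example,
$$001011101000=(0)(01)(011)(1)(010)(00).$$
At the end there may be a remainder, which equals an earlier phrase and is not counted. We need only two properties:

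* **(Z1)** The phrases are distinct.
* **(Z2)** Every nonempty prefix of a phrase is a phrase.

*Position* $p$ of a word is the point after its first $p$ letters. The *cuts* are the beginning of $u$ and the ends of its phrases. Let $M(u)$ be the number of phrases and put $M_N=M(x_1^N)$, where $x_i^j=x_i\cdots x_j$. By (Z2), no phrase of $x_1^N$ is longer than $\sqrt{2N}$. A phrase is encoded by a pointer and a letter, so
$$h_N\asymp \frac{M_N\log N}{N}.\tag{1}$$

For memoryless sources the redundancy is of order $1/\log N$ [6], while no redundancy rate holds for all ergodic sources [7]. The slow convergence on constant sequences is discussed in [8], in connection with weak chaos. Dębowski [9] gives lower bounds for zero-entropy sources whose repetitions have polylogarithmic length.

The closest work to ours is that of Lagarde and Perifel [10]. The concatenation of all prefixes of a word has only $O(\sqrt N)$ phrases. They show, however, that adding one letter in front of a word can raise its phrase count from order $N^{1/2}$ to order $N^{3/4}$. They steer the parsing by inserting "gadgets", chosen for a particular starting point. We borrow the idea of inserted gadgets, but ours have to work for all starting points at once.

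Let $\hat H_n(N)$ be the entropy of the relative frequencies of the $N$ words $x_{i+1}^{i+n}$, $0\le i<N$. For $D\ge1$ we consider the condition
$$\hat H_n(N)\ge (D-o(1))\log n\qquad(n\to\infty,\text{ uniformly in }N\ge n^D).\tag{2}$$

**Theorem 1.** (Lower bound) *Every sequence with property (2) satisfies $M_N\ge N^{D/(D+1)-o(1)}$.*

**Proof.** By (Z2), a word lying inside a phrase is a suffix of a phrase. There are therefore at most $M_N$ such words of length $n$, as observed in [10, Lemma 3.3]. All but $n(M_N+1)$ of the $N$ counted words are of this kind. Hence
$$\hat H_n(N)\le1+\log M_N+\frac{n(M_N+1)}N\log N .$$
Take $n=\lfloor N^{1/(D+1)}\rfloor$. If $M_N\le N^{D/(D+1)-\varepsilon}$ along a subsequence, the last term tends to zero along it, and (2) is violated. (End of proof Theorem 1)

## 3. Parsing regular sequences

Call $x$ *$D$-regular* if there is a constant $A$ such that, for every $n$:

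* **(R1)** at most $An^D$ words of length $n$ occur in $x$;
* **(R2)** two occurrences of the same word of length $n$ are at least $n^D/A$ apart;
* **(R3)** a word of length $n$ is immediately preceded by at most $A$ different words of length $n$.

Then $\hat H_n(N)=D\log n+O(1)$ for $N\ge n^D$. Every stationary source on the orbit closure of $x$ has $D$-regular samples and $H_n=D\log n+O(1)$.

A nonperiodic fixed point of a primitive substitution is $1$-regular. Indeed, by [11] there is a $\kappa$ such that every factor of length $\kappa n$ contains all factors of length $n$, and occurrences of a factor of length $n$ are at least $n/\kappa$ apart. This gives (R1) and (R2). Looking inside one factor of length $2\kappa n$ gives (R3). Examples are the rabbit sequence ($1\to10$, $0\to1$) and the Feigenbaum sequence ($1\to10$, $0\to11$).

For arbitrary $D\ge1$, let $2^e$ be the largest power of two dividing $i$. Let the letter $x_i$ record the binary digits of $i$ in place $0$ and in places $\lfloor De\rfloor+1,\dots,\lfloor D(e+1)\rfloor$. By induction on $k$, a word of length $2^k$ determines its location modulo $2^{\lfloor Dk\rfloor+1}$. Conversely, this residue determines all letters whose index is not divisible by $2^k$. So this sequence is $D$-regular.

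**Theorem 2.** (Regular scaling) *If $x$ is $D$-regular with $D\ge1$, then $M_N\asymp N^{(D+1)/(D+2)}$.*

**Proof.** By (Z1) and (R1), $M_N\le An^{D+1}+N/n$ for all $n$. This gives the upper bound.

For the lower bound, let $L$ be the length of the longest phrase and put $n=\lceil L/2\rceil$. By (Z2), at least $L/2$ phrases begin with the same word of length $n$. All but three of them are preceded by $3n$ letters, and by (R3) these letters form one of at most $A^2$ words. The preceding phrases are distinct. Hence some word $z$ of length $3n$ has $\Omega(L)$ suffixes that are phrases.

For a suitable constant $c>0$, at least $cL$ of these suffixes have length at least $cL$. Their prefixes of length at least $cL/2$ occupy $\Omega(L^2)$ intervals of $z$. By (R2), each word occupies only $O(1)$ of these intervals. So $z$ contains $\Omega(L^2)$ distinct phrases of length at least $cL/2$.

Divide $z$ into $O(1)$ pieces of length $\lfloor cL/4\rfloor$. Each of these phrases contains a full piece, so some piece occurs $\Omega(L^2)$ times in $x_1^N$. Now (R2) gives $N=\Omega(L^{D+2})$, and $M_N\ge N/L-1$. (End of proof Theorem 2)

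## 4. Parsing a synchronizing source

We now build a source of cutting-and-stacking type [12]. In front of each block it places a gadget that forces most visits of the parser to start a phrase at one of a few positions. These few positions then quickly acquire phrases covering the whole block.

Fix $D\ge1$ and a sufficiently large $j_0$. Constants may depend on $D$. For $j\ge j_0$ put
$$t_j=2^{2j+1},\qquad \delta_j=3^{\lfloor (D-1)j^2/\log3\rfloor}.$$
The *blocks* $B_j(c)$ of level $j$ are indexed by their *type* $c$ modulo $\delta_j$ and have a common length $s_j$. Every $B_{j_0}(c)$ consists of $2^{j_0^2}$ zeros. The grammar rule is
$$B_{j+1}(c)=\prod_{v=t_jc}^{t_jc+t_j-1}\Gamma_j(v)B_j(v),\qquad 0\le c<\delta_{j+1}.\tag{3}$$
The *gadgets* $\Gamma_j(v)$ will have a common length $g_j=O(s_j/j^5)$, so that $2^{j^2}\le s_j\le2^{j^2+1}$. Successive blocks of level $j$ have successive types.

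We call $v$ a *slot*, $\Gamma_j(v)B_j(v)$ its *cell*, and $v\bmod t_j$ its *index*. Split the slots into intervals of length $t_j\delta_j$. Within one interval, the slots with a given residue modulo $\delta_j$ form a *family*. A family contains each index exactly once, because $t_j$ and $\delta_j$ are coprime. Each type of level $j$ belongs to $\delta_{j+1}/\delta_j$ families.

For $0\le k\le2j+1$, the slots of a family with a common value of $\lfloor\text{index}/2^k\rfloor$ form a *group of order $k$*.

**Labels.** A *label* of level $j$ is a word
$$11\,0^{j^5}\,1\,0^{j^5}\prod_{i=1}^{\lceil D\rceil j^2}\big(\varepsilon_i\,0^{j^5}\big),\qquad\varepsilon_i\in\{0,1\}.$$
Its length is $\lambda=O(j^7)$. Gadgets consist of labels and zeros. The word $11$ marks the beginning of a label, and the next $1$ reveals its level. Thus a label occurs only where it has been placed.

**Gadgets.** Dropping the subscript $j$, put
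$$R=\lfloor s/j^8\rfloor,\qquad Y=\lfloor R/(8t)\rfloor,\qquad b=2j+2,$$
$$\Gamma(v)=\alpha_0S_0\,\alpha_1S_1\cdots\alpha_{Z-1}S_{Z-1}\,\alpha_Z\,0^Y,\qquad |S_r|=R_r=R+5rY .$$
The $\alpha_r$ are labels. The $S_r$ are called *stages*, and positions in a stage are called *offsets*. A stage consists of zeros, apart from the following labels.

* The stages $S_0,S_1,S_2$ have no labels.
* The stages $S_3$ and $S_{Z-1}$ have a label $\beta$ starting at offset $\tau=\lfloor Y/2\rfloor$. For them we set $\sigma=\tau$.
* The stages in between are arranged in *rounds* of $b$ stages. A round has a parameter $\sigma$, and we put
$$\Delta=\lfloor\sigma/(8b)\rfloor,\qquad\tau_k=\sigma-(2b-k)\Delta\qquad(0\le k<b).$$
Stage $k$ of the round has a label $\beta$ starting at offset $\tau=\tau_k$ and a label $\gamma$ starting at offset $\sigma$. The first round has $\sigma=Y$. Each later round takes as its $\sigma$ the value $\tau_{b-1}$ of its predecessor. Rounds are included as long as $\Delta\ge\lambda$.

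Since $3\sigma/4\le\tau_k\le15\sigma/16$, there are $O(j^2)$ rounds. Hence $Z=O(j^3)$, $R_r\le1.1R$ and $g_j=O(s/j^5)$.

Every $\alpha_r$ and every $\beta$ is *private*: it is used at one place in one slot. The label $\gamma$ in stage $k$ of a round is shared by the slots of one group of order $k$ and is used nowhere else. There are enough labels for this when $j_0$ is large.

**The source.** Let $\omega$ be Haar distributed on the product $\mathbb Z_2\times\mathbb Z_3$ of the 2-adic and 3-adic integers, and put $\pi_j=2^{j^2-j_0^2}$. Form a word $w(\omega)$ by writing the gadgets $\Gamma_j(\omega/\pi_j\bmod t_j\delta_{j+1})$ for all $j\ge j_0$ with $\pi_j\mid\omega$, in decreasing order of $j$, followed by $B_{j_0}$. Its mean length is finite.

Consider $\cdots w(\omega)w(\omega+1)\cdots$. Weight $\omega$ by $|w(\omega)|$ and place the origin uniformly in $w(\omega)$. This is a Kakutani tower over the ergodic rotation $\omega\mapsto\omega+1$, so it defines a stationary ergodic source. Every word of positive probability is a factor of a block. A given letter lies in a gadget of level at least $j$ with probability $O(j^{-4})$.

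**Theorem 3.** (Fastest scaling) *For every real $D\ge1$, this binary stationary ergodic source has $H_n=D\log n+O(\sqrt{\log n})$ and satisfies (2) almost surely. Uniformly over its words $u$ of length $N$ and positive probability,*
$$M(u)\le N^{D/(D+1)}\exp\Big(O\big(\sqrt{\log N}\,\log\log N\big)\Big).\tag{4}$$
*Consequently $h_N=N^{-1/(D+1)+o(1)}$ almost surely.*

**Proof.** We begin with the entropies. Let $s_j<n\le s_{j+1}$, and let $I$ be the least level above $j$ at which $x_1^n$ lies inside one block. For $i\ge j+2$,
$$P(I>i)\le O(i^{-4})+n/s_i=O(i^{-4}).$$
Given $I$, there are at most $\delta_Is_I=O(2^{DI^2})$ possible words. Therefore
$$H_n\le H(I)+D\,\mathbb E I^2+O(1)\le D\log n+O(\sqrt{\log n}).$$

Conversely, suppose the first and last letters of a word of length $n$ lie in blocks of level $j$. Then the word contains a private label of level $j$. Its occurrences are at least $\delta_{j+1}s_{j+1}=\Omega(n^D)$ apart. So its probability is $O(n^{-D})$, and so is its relative frequency when $N\ge n^D$. The excluded locations have probability $O(j^{-4})$, and by the ergodic theorem their proportion in a sample tends to zero almost surely. This proves the lower bound on $H_n$ and property (2).

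To prove (4), fix an occurrence of $u$ in a block of very high level and parse $u$. A *copy* of a block or cell is one of its places in the decomposition (3). A copy *contains* a cut if the cut lies inside it or at one of its ends. Let $K_j$ be the maximum over $c$ of the number of copies of $B_j(c)$ containing a cut.

**Lemma 1.** (Private labels) *Let a private label of level $j$ end at position $q$ of a block $B$ of level $j+1$. Suppose at most $K$ copies of $B$ contain a cut, and let $0\le y\le|B|-q$.*

*(a) Let $\theta(y)$ be the number of phrases that end with this label followed by the next $y$ letters of $B$. Then $\sum_y\theta(y)\le K$ and $\theta(y)\le K/(y+1)$.*

*(b) If a phrase starts at position $p$ of a copy of $B$, contains the label and reaches position $q+y$, then at least $y+1$ phrases start at position $p$ of copies of $B$.*

**Proof.** Each phrase counted in (a) ends at the first cut at or after $q$ in some copy of $B$. This bounds the sum. Deleting the last letter shows that $\theta$ is non-increasing. In (b), the prefixes ending at $q,\dots,q+y$ are phrases, and the label fixes where they start. (End of proof Lemma 1)

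Each type of level $j$ occurs in $J=t\delta_{j+1}/\delta_j$ slots, so $K_j\le JK_{j+1}$. The next lemma replaces the factor $t$ in this bound by a power of $j$.

**Lemma 2.** (Synchronization) *Let $j>j_0$ and $K\ge K_{j+1}$, and assume*
$$j^{10}s_{j+1}\le K\le Y^2/J.\tag{5}$$
*Then $\delta_jK_j\le j^{11}\delta_{j+1}K$.*

**Proof.** *(i) Phrases cannot jump far.* Fix a block $B$ of level $j+1$. Let $a(p)$ be the number of phrases starting at position $p$ of its copies. Let $\mu(p)$ be the number of phrases $w$ such that one of $w$ and $B_1^p$, the prefix of $B$ of length $p$, is a suffix of the other. Looking at the preceding phrases gives $a(p)\le\mu(p)+1$. Deleting last letters gives $\mu(p+1)\le\mu(p)+1$.

Call the labels $\alpha_r$ of level $j$ and the labels $\alpha_0$ of level $j-1$ *checkpoints*. Each is followed by at least $Y$ letters of the block to which Lemma 1 refers. If a checkpoint ends at $q$, Lemma 1(a) and $K_j\le JK$ give
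$$\mu(q+Y)\le JK/Y+(Y+\lambda-1)\le2Y+\lambda-1 .$$
Hence
$$a(p)\le p-q+2Y\qquad\text{whenever a checkpoint ends at }q\le p-Y .$$
Successive checkpoints end at most $1.1R+\lambda$ apart, and the last one is within $R$ of the end of $B$. Thus $a(p)\le3R/2$ for all $p\ge Y+\lambda$. In a stage $r\ge1$ we have $a\le R_r+2Y$ at every offset, and $a<R_r-Y$ at offsets below $Y$. Lemma 1(b) now gives three facts.

* **(F1)** A phrase starting in a stage $r\ge1$ ends in the same cell and contains at most one of the labels $\alpha_0,\dots,\alpha_Z$.
* **(F2)** A phrase starting at an offset below $\tau$ in a stage $r\ge3$ does not contain $\alpha_{r+1}$.
* **(F3)** A phrase containing both $\alpha_1$ and $\alpha_3$ of a cell starts before position $Y+\lambda$ of the surrounding copy of $B$, possibly before that copy.

*(ii) Stray phrases.* From now on fix a family. Consider a phrase that ends in a copy of the cell of $v$, at or after the end of $\alpha_3$. Call it *stray* if at least one of the following holds:

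* it consists of zeros;
* its first letter lies in a label of this copy of $\Gamma(v)$;
* it contains two of the labels $\alpha_r$ of this copy.

Let $E_v$ be the number of stray phrases, increased by one if $u$ begins in a copy of the cell. We claim that the sum over the family satisfies
$$E=\sum_vE_v=O(jK).\tag{6}$$

By (Z1), there are $O(tZ\lambda s)=O(K)$ phrases of the first two kinds. By (F1), every other stray phrase falls under (F3). If the index of $v$ is $0$ or $1$, Lemma 1(a) bounds their number by $K$. If the index is $i\ge2$, they contain the label $\alpha_0$ of the cell with index $1$. They end at least $(i-1)(s+g_j)$ letters after it, at one of at most $s+g_j$ positions. So Lemma 1(a) bounds their number by $K/(i-1)$. Summing over the indices gives (6).

*(iii) Passing one stage.* For a stage $r\ge3$ of slot $v$, define:

* $\nu_v(y)$, the number of phrases that start in stage $r-1$, contain $\alpha_r$ and end $y$ letters after it;
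* $\rho_v(y)$, the number of phrases that start at offset $y$ and contain $\alpha_{r+1}$;
* $f_v(y)$, the number of non-stray phrases that start in stage $r$ and end at offset $y$;
* $e_v(y)$, the number of stray phrases ending at offset $y$, plus one if $u$ begins there.

A phrase counted by $f_v$ starts at an offset below $\sigma$, so $f_v(y)\le\sigma$ by (Z1). Write $a_v(y)$ for the number of phrases starting at offset $y$. Classifying their predecessors gives
$$\rho_v(y)\le a_v(y)\le\nu_v(y)+f_v(y)+e_v(y).\tag{7}$$

Put $X_v(T)=\sum_{y\ge T}\nu_v(y)$, and use a prime for the corresponding quantities after $\alpha_{r+1}$. By (Z1) and (Z2), the phrases counted by $\rho_v(y)$ end exactly $0,1,\dots,\rho_v(y)-1$ letters after $\alpha_{r+1}$. Therefore
$$\nu_v'(y')=\#\{y:\rho_v(y)>y'\},\qquad X_v'(T)=\sum_y(\rho_v(y)-T)_+ .\tag{8}$$
The same reasoning applies to the preceding stage, so $\nu_v$ is non-increasing. Lemma 1(a) gives $\nu_v(y)\le K/(y+1)$. Below, a subscript $G$ denotes the sum over a group, and $X$ without a subscript is the sum over the family.

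In stage $3$ we have $\rho_v(y)=0$ for $y<\tau$, by (F2). For $y\ge\tau$, both $\nu_v(y)$ and $f_v(y)$ are at most $Y/2$. Hence
$$X(Y)\le E\qquad\text{at the start of the first round.}\tag{9}$$

*(iv) Contraction.* Call a round *effective* if $\Delta R\ge4K$. We show that across an effective round
$$X_{\rm after}(\tau_{b-1})\le X_{\rm before}(\sigma)+2bE+K.\tag{10}$$
In stage $k$ of the round, for a group $G$ of order $k$, put
$$W_G=X_G(\sigma)+\sum_{\tau_k\le y<\sigma}\big(\nu_G(y)-R/2\big)_+ .$$
We first prove
$$X_G'(\sigma)\le W_G+2E_G,\qquad X'_G(\tau_k)\le W_G+2E_G+K,\tag{11}$$
by splitting the sum in (8) into four ranges of offsets.

Offsets $y<\tau_k$ contribute nothing, by (F2).

Offsets $\tau_k\le y<\tau_k+\lambda$ contribute only stray phrases, hence at most $E_G$.

Let $\tau_k+\lambda\le y<\sigma$, and suppose $\rho_G(y)>0$. A phrase counted there has at least $R-2Y$ prefixes that contain $\gamma$ and end within the stage. These are phrases starting at offset $y$ in slots of $G$, and they are not counted by $\rho_G(y)$. Since $f_G(y)\le tY\le R/8$, inequality (7) gives
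$$\rho_G(y)\le(\nu_G(y)-R/2)_++e_G(y).$$

For $y\ge\sigma$, we have $(\rho_v(y)-\sigma)_+\le\nu_v(y)+e_v(y)$. This proves the first part of (11). For the second part it suffices to show
$$\sum_{y\ge\sigma}\sum_{v\in G}(f_v(y)-\tau_k)_+\le K.\tag{12}$$
Among the phrases counted by $f_v(y)$, those starting below $\tau_k$ contain the private label $\beta$. There are at most $\min\{\tau_k,K/(y-\sigma+1)\}$ of them. The others start between $\beta$ and $\gamma$. From there to offset $y$ the text is the same in all slots of $G$, so by (Z1) there are at most $\sigma/4$ of them *in the whole group*.

If $y-\sigma+1\ge2K/\sigma$, it follows that $f_v(y)\le3\sigma/4\le\tau_k$. There are at most $2K/\sigma$ other values of $y$, and each contributes at most $\sigma/4$. This proves (12), and hence (11).

Now let $G=G_1\cup G_2$ be a group of order $k+1$, and let $W_G'$ be its value in the next stage. If $\nu'_G(\tau_{k+1})\le R/2$, then $W'_G=X'_G(\sigma)$. Otherwise monotonicity gives
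$$W'_G\le X'_G(\tau_{k+1})\le X'_G(\tau_k)-\Delta R/2\le X'_G(\tau_k)-2K .$$
In both cases (11) yields
$$W'_G\le W_{G_1}+W_{G_2}+2E_G .$$
In stage $k=0$ we have $W_v=X_v(\sigma)$, because $\nu_v(\tau_0)\le K/\Delta\le R/4$. In stage $k=b-1$ the group is the whole family, and the second part of (11) gives (10).

The effective rounds form an initial segment of the rounds. Let $\sigma_*$ be the parameter reached after them. Then $\lfloor\sigma_*/(8b)\rfloor<\max\{4K/R,\lambda\}=4K/R$. Together with (6), (9) and (10), this gives
$$\sigma_*=O(jK/R),\qquad X(\sigma_*)=O(j^4K).$$

*(v) The remaining stages.* The later rounds need not contract, but they do little harm. Put
$$U(T)=\sum_v\sum_{y\ge T}(\nu_v(y)-T)_+\le X(T).$$
The offsets $y<T$ contribute at most $T$ to each $\nu'_v(y')$ in (8). So in every stage, by (7),
$$U'(T+\sigma)\le\sum_v\sum_{y\ge T}(\rho_v(y)-T-\sigma)_+\le U(T)+E .$$
The values of $\sigma$ over all stages of the remaining rounds add up to at most $16b\sigma_*$. Thus at the start of the last stage there is an integer $T$ with
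$$T=O(j^2K/R),\qquad U(T)=O(j^4K).$$
Since $K\le Y^2$, we have $T=O(j^2Y/t)\le Y/4$.

In the last stage $f_v(y)=0$ for $y<\tau$, because phrases of zeros are stray. By (7), at most $t\tau T+U(T)+E$ phrases of the family start at offsets in $[T,\tau)$. Apart from these phrases, each $f_v(y)$ is at most $T$. Using (F2), (7), (8) and $t\tau\le R$, we obtain after $\alpha_Z$
$$X'(2T)\le t\tau T+2U(T)+2E=O(j^4K).\tag{13}$$

*(vi) Crossing the block.* All cells of the family end with $0^YB_j(c)$ for the same $c$. Take a copy of this block, in one of these cells, that contains a cut. Its first cut is the beginning of $u$, the end of a stray phrase, or the end of a phrase of one of three kinds:

1. The phrase contains $\alpha_Z$. It is then counted by $X'(2T)$.
2. It starts in the final run $0^Y$, at least $2T$ letters after $\alpha_Z$. Its predecessor, if there is one, is stray or is counted by $X'(2T)$.
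3. It starts fewer than $2T$ letters after $\alpha_Z$. By (Z1), the whole family has at most $2T(s+1)$ such phrases.

The number of these copies is therefore at most
$$2E+2X'(2T)+2T(s+1)=O(j^{10}K)\le j^{11}K .$$
Each type has $\delta_{j+1}/\delta_j$ families, and the lemma follows. (End of proof Lemma 2)

We now count all phrases. Let $m$ be the least level with $\delta_ms_m^2\ge N$. Then
$$m=O(\sqrt{\log N}),\qquad \sqrt N\le\delta_ms_m\le N^{D/(D+1)}2^{O(m)} .$$
Copies of $B_m(c)$ start at least $\delta_ms_m$ apart, so $K_m\le s_m+2$. For $j\le m$ put
$$\bar K_j=m^{11(m-j+1)}\delta_ms_m/\delta_j .$$

Apply Lemma 2 with $K=\bar K_{j+1}$ for $j=m-1,m-2,\dots$, as long as (5) holds. The left inequality of (5) always holds. For large $N$, the right one first fails at some level $i-1>j_0$. We obtain
$$K_j\le\bar K_j\quad(i\le j\le m),\qquad s_i^2\le2^{O(m)}\bar K_i .$$

At most $\sqrt{2N}$ phrases consist of zeros. Divide the text into blocks of level $i$ and gadgets of level at least $i$, and assign every other phrase to the piece containing its last letter. In each piece, at most one assigned phrase starts outside it.

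* The blocks receive at most $\delta_i\bar K_i+\delta_is_i^2$ phrases, by (Z1).
* A gadget of level $j$ has $O(j^5)$ ones, so it receives $O(j^5)$ phrases. For $i\le j<m$, at most $t_j\delta_{j+1}\bar K_{j+1}$ gadgets of level $j$ contain a cut.
* The levels $j\ge m$ with $g_j\le N$ satisfy $j=O(m)$. At each of them, at most $N/s_m+2\le\delta_ms_m+2$ gadgets meet $u$.
* At most two gadgets longer than $N$ meet $u$. Each has $O(\min\{j^5,1+N/j^5\})=O(\sqrt N)$ ones inside $u$.

The total is at most $m^{O(m)}\delta_ms_m$, which proves (4). The last assertion follows from Theorem 1 and (1). (End of proof Theorem 3)

## 5. Incremental parsing at the border of periodicity

For $D=1$, Theorem 3 gives an aperiodic source with $N^{1/2+o(1)}$ phrases. We now show that the $o(1)$ cannot be removed for any aperiodic stationary ergodic source.

We use the theorem of Fine and Wilf [13]: a word with periods $p$ and $q$ and length at least $p+q$ has period $\gcd(p,q)$.

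**Theorem 4.** (Periodicity) *Consider a stationary ergodic source over a finite alphabet. If it is periodic, then $M_N=O(\sqrt N)$. Otherwise, almost surely,*
$$M_N>\sqrt N\,(\log N)^{1/50}\qquad\text{for infinitely many }N .$$

**Proof.** For period $p$ we have $M_N\le pn+N/n$ for all $n$, which gives the first claim.

Now let the source be aperiodic, extend it to negative times, and suppose the second claim fails. Then, for some $N_0$, the event that $M_N\le\sqrt N(\log N)^{1/50}$ for all $N\ge N_0$ has positive probability. Call a position *good* if this event holds for the sequence starting there.

An *$\ell$-anchor* is a word of length at least $\ell$ with no period below $\ell$. Its occurrences are at least $\ell$ apart, and every word containing it is again an $\ell$-anchor.

*(i) Choice of the scale.* Let $\ell_n=\lceil2^{1.05^n}\rceil$. Let $A_n$ be the event that both of the following hold:

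* the first $\lfloor\ell_n^{1.1}\rfloor$ letters form an $\ell_n$-anchor;
* every interval $[-2k,-k]$ with $k\ge\ell_n$ contains a good position.

By the ergodic theorem, the second condition holds almost surely for all large $n$. If the first failed for all large $n$, then by Fine and Wilf the smallest periods of these prefixes would eventually agree, and the sample would be periodic. Thus $A_n$ occurs infinitely often almost surely. By Borel-Cantelli, $P(A_n)\ge n^{-2}$ for infinitely many $n$.

Fix a large $n$ of this kind, and put
$$\ell=\ell_n,\qquad C=\lfloor(\log\ell)^{1/40}\rfloor .$$
The set $\mathcal A$ of positions at which $A_n$ occurs has density at least $2/C$. From now on, "anchor" means $\ell$-anchor.

Consider the powers of two $r$ in $[\ell^{1.1},\ell^{1.15}]$. For one of them, the distance from the origin to the next point of $\mathcal A$ lies in $[r,2r)$ with probability $O(1/\log\ell)$. Every gap of $\mathcal A$ of length at least $2r$ contains $r$ positions with such a distance. So the endpoints of these gaps have density $O(1/(r\log\ell))$.

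Put $L=C^{15}r$. Call a point of $\mathcal A$ *deep* if no such endpoint lies within distance $3L$ of it. Deep points have density at least $2/C-O(C^{-25})\ge1/C$. Within distance $2L$ of a deep point, every word of length $3r$ is an anchor.

Let an interval of length $N\in[\ell,\ell^3]$ contain a deep point. Together with margins of length $N$ on both sides, it lies in a word of length $7N$ that starts at a good position. We call the parsing of this word a *parsing of the interval*. It has at most $C\sqrt N$ phrases, each of length at most $4\sqrt N$.

*(ii) A long parsing supplies few contexts.* Choose a sample and an interval of length $C^6L^2$ with at least $C^5L^2$ deep points. Its parsing has at most $C^4L$ phrases. So at least half of these points are farther than $4L$ from every cut. Call them *selected*.

Consider the phrases whose length is a multiple of $L$, is at least $6L$, and which extend by $L$ letters to another phrase. Each accounts for $L$ extensions, and these sets of phrases are disjoint. Hence their suffixes of length $6L$ form a set $\mathcal V$ of at most $C^4$ words.

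For a selected point $i$, the phrase around $i$ has a prefix of this kind ending in $[i+2L,i+3L)$. Thus the text within distance $2L$ of $i$ is a factor of a word in $\mathcal V$.

*(iii) A short parsing supplies many phrases.* Some subinterval of length $L^2/16$ contains at least $L^2/(32C)$ selected points. From now on we use its parsing, which has at most $CL$ phrases, each of length at most $L$.

Put $d=L/C^3$. Phrases shorter than $2d$ cover at most $2L^2/C^2$ positions. So at least $L/(64C)$ phrases of length at least $2d$ contain a selected point. By (Z2), their prefixes of length $d$ take at most $CL/d=C^4$ values.

Now look at the predecessors of these phrases. By the pigeonhole principle there are a word $V\in\mathcal V$, a word $z$ of length $d$, and at least
$$L/C^{10}=C^5r\tag{14}$$
phrases $w$ such that $wz$ is a factor of $V$ and all factors of $wz$ of length $3r$ are anchors.

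*(iv) There cannot be so many.* The word $z$ is an anchor, so it occurs at most $6L/\ell$ times in $V$.

First count the $w$ that remain anchors when their last $\ell$ letters are deleted. Those preceding a fixed occurrence of $z$ share an anchor ending $\ell$ letters before it. Deleting $0,\dots,\ell-1$ letters from their ends gives pairwise distinct phrases, since a coincidence would produce two occurrences of this anchor less than $\ell$ apart. So there are at most $CL/\ell$ such $w$ for each occurrence of $z$. In total there are at most $6CL^2/\ell^2\le r$.

Every other $w$ has length below $4r$. Let $\zeta$ be the prefix of $z$ whose length is the smallest period of $z$. By Fine and Wilf, $\zeta^2$ is an anchor, and consecutive occurrences of $z$ at distance at most $d/2$ are at distance exactly $|\zeta|$. The occurrences of $z$ in $V$ therefore split into $O(C^3)$ arithmetic progressions with difference $|\zeta|$.

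An occurrence that is not among the first three of its progression is preceded by $\zeta^3$. A remaining phrase $w$ ending there must be a suffix of $\zeta^3$. Otherwise it would still contain $\zeta^2$ after its last $\ell\le|\zeta|$ letters were deleted. All these occurrences together thus account for at most $4r$ phrases. Each of the other $O(C^3)$ occurrences also accounts for at most $4r$.

The total is $O(C^3r)$, which contradicts (14) for large $n$. (End of proof Theorem 4)

## 6. Conclusion

When the block entropy obtained by word counting grows like $D\log n$, the fastest possible decay of the ZL estimate is $N^{-1/(D+1)+o(1)}$. Stationary ergodic sources attain it for every $D\ge1$. Regular sequences with the same leading block entropy have the slower decay $N^{-1/(D+2)}\log N$. An observed ZL exponent therefore cannot be converted into a block entropy law without further assumptions.

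Among stationary ergodic sources, the order $\log N/\sqrt N$ proposed in [4] belongs exactly to the periodic ones, although an aperiodic source reaches its exponent.

Two questions remain open. For the slowest possible growth of $M_N/\sqrt N$ on an aperiodic source, our bounds leave a gap between a power of $\log N$ and $\exp(O(\sqrt{\log N}\log\log N))$. Also, our sources contain arbitrarily long runs of zeros, and we control their Shannon block entropy rather than their total number of words. We do not know whether a source without high powers of words can attain the same exponents.
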